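# The Exact Value of Mutual Information in Self-Configurable Multi-Agent Networks: Tight Bounds for Distributed Submodular Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best approximation ratio for distributed submodular coordination as a function of the information that the communication network captures. Xu and Tzoumas bounded their self-configuring algorithm, Anaconda, in terms of the curvature $\kappa$ and the mutual information $I^\star$ between the agents and their best neighborhoods. They left tight bounds open. We improve their bound to $(1-\kappa)(\mathrm{OPT}+I^\star)$ and show that no local algorithm can guarantee more at any value of $I^\star/\mathrm{OPT}$. We then show that if the network captures a fraction $\theta$ of the team's mutual information, measured on random subteams, the optimal ratio is

$$\min\Big\{\frac{1-\kappa}{1-\kappa\theta},\ \ 1-\kappa+\kappa\theta\,\big(1-e^{-1/\theta}\big)\Big\}.$$

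This runs from $1-\kappa$ for a disconnected network to $1-\kappa/e$ for a centralized one. A refinement, also exact, accounts for the redundancy of the optimal solution and remains informative at $\kappa=1$. Our algorithm sends one action per message and uses no relays. The matching impossibility results allow arbitrary messages and polynomially many function evaluations.

## I. Introduction

Cameras or robots that monitor an area should avoid duplicating one another's work, although each can listen to only a few teammates. Such tasks lead to the problem

$$\max_{a_i\in\mathcal V_i,\ i\in\mathcal N} f(\{a_i\}_{i\in\mathcal N}), \tag{1}$$

where $\mathcal N$ is a set of $n$ agents, $\mathcal V_i$ is the action set of agent $i$, and $f$ is non-decreasing and submodular. When $f$ has curvature $\kappa$, Sequential Greedy attains the ratio $1/(1+\kappa)$ [7], [8]. The best centralized ratio with polynomially many evaluations is $1-\kappa/e$ [9].

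Anaconda [1] lets each agent learn both its action and the neighbors it listens to. Up to a vanishing error, Theorem 1 of [1] gives the ratio $1/(1+\kappa)$ for a fully centralized network and $(1-\kappa)/(1+\kappa-\kappa^2)$ for a fully decentralized one. In between, it gives the value

$$\frac{1-\kappa}{1+\kappa-\kappa^2}\Big(\mathrm{OPT}+\frac{1-e^{-\kappa}}{\kappa}\,I^\star\Big). \tag{2}$$

Its authors observe that (2) does not approach their centralized bound, and they ask for tight bounds. The bound also vanishes at $\kappa=1$, a common case for coverage objectives.

Later work narrowed the gap. The extended version [2, Theorem 1] proves $(1-\kappa)(\mathrm{OPT}+\kappa\varrho I^\star)$ under bandit feedback, where $\varrho\in[1-1/e,1]$ is the factor lost in neighbor selection.¹ That approach is extended to games in [3]. The bounds of [4]–[6] start from $1/(1+\kappa)$ and subtract the overlap with non-neighbors. The ratio $1-\kappa/e$ is attained in [10] on connected networks, with messages that carry policies. Other work bounds greedy algorithms through graph parameters [11], [12], or studies oracles with multiplicative error in $f$ itself [13]. To our knowledge, none of this work answers the following question:

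*If the network captures a given share of the mutual information among the agents' actions, what is the best guarantee of any distributed algorithm?*

**Contributions.** We answer the question with the Overlap-Pricing Algorithm (Opal) and matching impossibility results.

*a) Approximation performance.* Opal guarantees $(1-\kappa)(\mathrm{OPT}+I^\star)$, which improves on (2) and on [2]. With other parameter settings, it attains the ratio in the abstract and a refinement of that ratio (Theorem 1). None of this requires the 2nd-order submodularity assumed in [1], [2]. The analysis also improves the guarantee of Anaconda itself (Corollary 1).

*b) Tightness.* These three bounds cannot be improved, even for 2nd-order submodular objectives (Theorem 2). The endpoint values $1-\kappa$ and $1-\kappa/e$ were known. The exact trade-off between them is new.

*c) Decision speed.* With a common bandwidth $\alpha$, the convergence error is smaller than that of [1] by a factor $\alpha^{3/2}$, up to constants and logarithms (Section V).

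**Earlier ideas used.** Splitting off a modular part of $f$ follows [9]. Exponentially weighted subsampling comes from non-oblivious local search [14] and its continuous versions [15], [10]. Summing the agents' regrets is a smoothness argument [16]. The analysis of learned neighborhoods is that of [17], and hiding an optimum in a nearly symmetric function follows [18], [19]. What we add is a price on overlap, a subsampling law matched to the captured fraction, and networks showing that these choices are optimal.

¹ Proposition 1 of [2] is displayed with coefficient 1 on the mutual information. That coefficient cannot hold in general: if $n\ge2$ agents can only cover the same unit target, then $f=1$ while the total mutual information is $n$. We therefore compare with Theorem 1 of [2].

## II. Coordination and Network Design with Partially Captured Information

We use the following notation:

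- The sets $\mathcal V_i$ are finite and disjoint, $\mathcal V=\bigcup_i\mathcal V_i$, and $K=\max_i|\mathcal V_i|$.
- A *joint action* $A=\{a_i\}_{i\in\mathcal N}$ has one action per agent, and $A_J=\{a_j:j\in J\}$. We fix an optimal joint action $O=\{o_i\}_{i\in\mathcal N}$.
- $f(a\mid S)=f(S\cup\{a\})-f(S)$, $w(S)=\sum_{a\in S}f(a)$, and $x_+=\max\{x,0\}$.

**Objective.** The function $f:2^{\mathcal V}\to\mathbb R$ is normalized, non-decreasing, and submodular. It is scaled so that $\max_a f(a)=1$. It is *2nd-order submodular* if, for all $a\ne b$, the difference $f(a\mid S)-f(a\mid S\cup\{b\})$ is non-increasing in $S\subseteq\mathcal V\setminus\{a,b\}$. By telescoping, this is equivalent to the definition in [1].

**Communication constraints.** At each step, agent $i$ can listen to at most $\alpha_i$ agents from its *reach set* $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$. We set $\mathcal M_i=\emptyset$ if $\alpha_i=0$. Let $M=\max_i|\mathcal M_i|$ and $\bar\alpha=\max_i\alpha_i$.

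**Definition 1 (Curvature and Redundancy).** The curvature of $f$ is at most $\kappa\in[0,1]$ if $f(a\mid S)\ge(1-\kappa)f(a)$ whenever $a\notin S$. Throughout, $\kappa$ is such a bound. The *redundancy of the optimum* is $\sigma=1-f(O)/w(O)$, so $0\le\sigma\le\kappa$ and $\sigma<1$.

**Problem 1 (Simultaneous Coordination and Network Design [1]).** At each step $t=1,\dots,T$, every agent chooses an action and a feasible neighborhood, and receives its neighbors' own actions. It may store what it receives, and it may evaluate $f$ on its own and received actions. With $A_t$ the joint action at step $t$, the goal is to maximize

$$F=\frac1T\sum_{t=1}^T\mathbb E\,f(A_t).$$

The proof in [1] also bounds a time average, which it writes as $\mathbb E[f(A_t)]$.

**Definition 2 (Mutual Information [1]).** For $a\notin S$, let $I(a;S)=f(a)-f(a\mid S)$. We also call this the *overlap* of $a$ with $S$. It lies in $[0,\kappa f(a)]$ and is non-decreasing in $S$. The benchmark of [1] is

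$$I^\star=\frac1T\,\mathbb E\sum_i\ \max_{J\subseteq\mathcal M_i,\,|J|\le\alpha_i}\ \sum_t I(a_{i,t};A_{t,J}). \tag{3}$$

We also measure overlap on random subteams. For a probability law $\nu$ on $[0,1]$, a *$\nu$-sample* $Z\subseteq\mathcal N$ is formed by drawing $s\sim\nu$ and keeping each agent independently with probability $s$. We write $\delta_s$ for the point mass at $s$. The law $\delta_1$ keeps every agent and gives the measure used in [1].

**Definition 3 (Captured Fraction).** For a joint action $A$ and a $\nu$-sample $Z$, let

$$I^{\rm net}_\nu(A)=\sum_i\mathbb E\,I(a_i;A_{Z\cap\mathcal M_i}),\qquad I^{\rm all}_\nu(A)=\sum_i\mathbb E\,I(a_i;A_{Z\setminus\{i\}}).$$

Without an argument, $I^{\rm net}_\nu$ and $I^{\rm all}_\nu$ denote the expected time averages over a run. Under $\nu$, the network *captures a fraction $\theta\in[0,1]$* of $A$ if $I^{\rm net}_\nu(A)\ge\theta I^{\rm all}_\nu(A)$. It captures a fraction $\theta$ *of the run* if $I^{\rm net}_\nu\ge\theta I^{\rm all}_\nu$.

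**Remark 1 (Interpretation).** Every network captures $\theta=0$, and a complete network captures $\theta=1$. Like $I^\star$, the condition on a run involves the actions played. It holds a priori if it holds for every joint action. If overlaps are pairwise, meaning $f(S)=w(S)-\sum_{\{a,b\}\subseteq S}q_{ab}$, then every law $\nu\neq\delta_0$ gives the same fraction: the share of overlap weight that is within reach.

## III. Overlap-Pricing Algorithm (Opal)

### A. Online Learning Tools

We use two known results. Both allow the rewards to depend on the past.

**Fact 1** ([20, Theorem 2.2]). Consider $P$ rounds, $k$ actions, and reward vectors $U_1,\dots,U_P$ with entries in an interval of length $B$. Multiplicative weights with rate $B^{-1}\sqrt{8\ln k/P}$ produces distributions $p_t$ such that, for every action $a$,

$$\sum_t U_t(a)-\sum_t\langle p_t,U_t\rangle\le B\sqrt{P\ln k/2}.$$

**Fact 2** ([21, Theorem 1]). Consider $T$ rounds, $k\ge2$ arms, rewards in $[0,1]$, and bandit feedback. Run EXP3-IX with rate $\sqrt{2\ln k/(kT)}$ and exploration parameter half that rate. For every $\delta\in(0,1)$, with probability at least $1-\delta$, its regret against the best arm in hindsight is at most

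$$2\sqrt{2kT\ln k}+\big(\sqrt{2kT/\ln k}+1\big)\ln(2/\delta).$$

Integrating this tail bound shows that the positive part of the regret has mean $O(\sqrt{kT\ln k})$.

### B. Action Coordination

Opal has two parameters, a *price* $\lambda\ge0$ and a law $\nu$. Time is divided into phases of a common length $d$, which we assume divides $T$. Let

$$B=\max\{1,\lambda\kappa\},\qquad \mathrm{err}_T=Bn\sqrt{\frac{d\ln K}{2T}}.$$

**Algorithm 1: Opal, for agent $i$.** Give each action in $\mathcal V_i$ weight 1, and set $\eta=B^{-1}\sqrt{8d\ln|\mathcal V_i|/T}$. In each phase, using fresh private randomness:

1. Draw $a_i$ in proportion to the weights, and play it throughout the phase.
2. Receive the actions of a set $J_i\subseteq\mathcal M_i$ chosen by a neighbor rule (Section III-C).
3. Draw a $\nu$-sample $Z_i$, and set $S_i=A_{J_i\cap Z_i}$.
4. For each $a\in\mathcal V_i$, compute $U_i(a)=f(a)-\lambda I(a;S_i)$ and multiply the weight of $a$ by $e^{\eta U_i(a)}$.

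The choice $(\lambda,\nu)=(1,\delta_1)$ gives Anaconda's marginal-gain reward. For $\beta\in(0,1]$, we also use the law $\nu_\beta$ with density

$$\frac{e^{(s-1)/\beta}}{\beta c_\beta}\ \text{ on }[0,1],\qquad\text{where } c_\beta=1-e^{-1/\beta}.$$

Let $H=\frac1T\sum_t\sum_i\mathbb E\,I(a_{i,t};S_{i,t})$ be the average overlap that the agents observe.

**Proposition 1 (Performance of Action Coordination).** *Suppose that, given the past, the sets $J_i$ of a phase are independent of the actions of that phase.*

*(i) If $\lambda\le1$, then $F\ge(1-\kappa)\big(f(O)+\lambda H\big)-\mathrm{err}_T$.*

*(ii) Let $\theta\in[0,1]$. Take either $\nu=\delta_1$ and $c=1/(1+\theta)$, or $\nu=\nu_\beta$ with $\beta\ge\theta$ and $c=c_\beta$. If $\rho\in[0,1]$ satisfies*

$$\rho(1-\lambda\kappa\theta)\le1-\kappa\qquad\text{and}\qquad\rho\lambda\le c, \tag{4}$$

*then*

$$F\ge\rho\Big[\frac{1-\lambda\sigma}{1-\sigma}\,f(O)+\lambda\big(H-\theta I^{\rm all}_\nu\big)\Big]-\mathrm{err}_T. \tag{5}$$

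Both bounds increase with $H$, so the neighbor rule should make $H$ large.

### C. Neighbor Selection

We consider two rules. Both satisfy the hypothesis of Proposition 1.

**Polling.** Let $d$ be the largest value of $\lceil|\mathcal M_i|/\alpha_i\rceil$ over agents with $\mathcal M_i\ne\emptyset$, or 1 if there are none. During a phase, agent $i$ listens to the members of $\mathcal M_i$ in groups of at most $\alpha_i$. It stores their actions until the phase ends, so $J_i=\mathcal M_i$.

**Learning.** This is the rule of [1], applied to the subsampled overlap. Here $d=1$, and no actions are kept between steps. Agent $i$ runs $\alpha_i$ copies of EXP3-IX on the arms $\mathcal M_i$. Let $J^k$ be the set of arms drawn by the first $k$ copies, and let $J_i=J^{\alpha_i}$. Copy $k$ receives the reward $\Phi_t(J^k)-\Phi_t(J^{k-1})$, where $\Phi_t(J)=I(a_{i,t};A_{t,J\cap Z_{i,t}})$.

Define $I^\star_\nu$ as in (3), with summand $\Phi_t(J)$. Then $I^\star_{\delta_1}=I^\star$.

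**Proposition 2 (Performance of Neighbor Selection).** *Polling gives $H=I^{\rm net}_\nu$, and $I^{\rm net}_{\delta_1}\ge I^\star$. If $f$ is 2nd-order submodular, then learning gives*

$$H\ge(1-1/e)\,I^\star_\nu-\mathrm{err}'_T,\qquad \mathrm{err}'_T=O\big(n\bar\alpha\sqrt{M\ln(M+1)/T}\big).$$

## IV. Approximation Guarantee

For $\theta\in(0,1]$, define $r_\theta=1-\kappa+\kappa\theta c_\theta$ and

$$R(\kappa,\theta)=\min\Big\{\frac{1-\kappa}{1-\kappa\theta},\ r_\theta\Big\},\qquad R(\kappa,\theta,\sigma)=\frac{1-\kappa+c_\theta(\kappa\theta-\sigma)_+}{1-\sigma}.$$

We read $0/0$ as 1, and we set $\lambda_1=(e-1)/(e-\kappa)\le1$.

**Theorem 1 (Approximation Performance).** *Opal with polling has the following guarantees.*

- *If the network is **fully centralized**, or more generally if $\mathcal M_i=\mathcal N\setminus\{i\}$ and $\alpha_i\ge1$ for all $i$, then $(\lambda,\nu)=(\lambda_1,\nu_1)$ gives*
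$$F\ge(1-\kappa/e)\,f(O)-\mathrm{err}_T. \tag{6}$$

- *If the network is **fully decentralized**, then every $\lambda\le1$ gives*
$$F\ge(1-\kappa)\,f(O)-\mathrm{err}_T. \tag{7}$$

- *For an **arbitrary** network, $(\lambda,\nu)=(1,\delta_1)$ gives*
$$F\ge(1-\kappa)\big(f(O)+I^\star\big)-\mathrm{err}_T. \tag{8}$$
*Moreover, if the network captures a fraction $\theta>0$ of the run under $\nu$, then $F\ge\text{ratio}\cdot f(O)-\mathrm{err}_T$ for each of the following settings.*

| | $\nu$ | $\lambda$ | ratio |
|---|---|---|---|
| (A) | $\delta_1$ | $1$ | $\min\{\frac{1-\kappa}{1-\kappa\theta},\ \frac1{1+\kappa}\}$ |
| (B) | $\nu_1$ | $\lambda_1$ | $\min\{\frac{1-\kappa}{1-\lambda_1\kappa\theta},\ 1-\frac\kappa e\}$ |
| (C) | $\nu_\theta$ | $\min\{1,\ c_\theta/r_\theta\}$ | $R(\kappa,\theta)$ |
| (D) | $\nu_\theta$ | $c_\theta/r_\theta$ if $\sigma<\kappa\theta$, otherwise $0$ | $R(\kappa,\theta,\sigma)$ |

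**Corollary 1 (Learned Neighborhoods).** *Let $f$ be 2nd-order submodular, and use the learning rule. Then (8) holds with $(1-1/e)I^\star$ in place of $I^\star$, and (A)–(D) hold whenever $(1-1/e)I^\star_\nu\ge\theta I^{\rm all}_\nu$. In both cases the error is $\mathrm{err}_T+\lambda\,\mathrm{err}'_T$. For $(\lambda,\nu)=(1,\delta_1)$, the algorithm is Anaconda.*

The four settings serve different purposes.

- *Effect of prior knowledge.* Setting (A) uses no information about the instance. It reaches the greedy ratio $1/(1+\kappa)$ as soon as $\theta\ge\kappa$. Setting (B) uses only $\kappa$. For $\kappa<1$, its guarantee rises continuously from $1-\kappa$ to $1-\kappa/e$, which is the interpolation missing from (2). Settings (C) and (D) use $\theta$ and are optimal. If $\theta$ is overestimated, (5) bounds the loss.

- *Effect of redundancy.* At $\kappa=1$, the bound (2) and the bound of [2, Theorem 1] are zero. Setting (D) gives $(1-e^{-1/\theta})(\theta-\sigma)_+/(1-\sigma)$. This is positive exactly when the captured fraction exceeds the redundancy of the optimum. For $\theta=0.9$ and $\sigma=0.2$, it is about $0.587$.

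For illustration, the ratios at $\kappa=1/2$ are shown below. The endpoint ratios of [1] are $0.400$ and $0.667$.

| $\theta$ | $\to0$ | $0.25$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|
| (A) | 0.500 | 0.571 | 0.667 | 0.667 | 0.667 |
| (B) | 0.500 | 0.554 | 0.620 | 0.705 | 0.816 |
| (C) | 0.500 | 0.571 | 0.667 | 0.776 | 0.816 |

**Remark 2 (Comparison with Earlier Bounds).** Even with its factor $1-1/e$, Corollary 1 dominates (2); see Appendix I-D.

Proposition 1(i) replaces the coefficient $\kappa(1-\kappa)$ of [2] by $1-\kappa$, whichever neighbor-selection guarantee is used. This also holds under the bandit feedback of [2]. Using Fact 2 in place of Fact 1 changes only the error, to $O(Bn\sqrt{dK\ln K/T})$.

Finally, (5) with $(\lambda,\nu)=(1,\delta_1)$ and $\theta=\kappa$ gives

$$F\ge\frac{f(O)-\kappa(I^{\rm all}_{\delta_1}-H)+(1-\kappa)H}{1+\kappa}-\mathrm{err}_T.$$

For 2nd-order submodular $f$, the function $I(a;\cdot)$ is subadditive, so $I^{\rm all}_{\delta_1}-H$ is at most the overlap with non-neighbors. In our setting this recovers the bound of [5], [6], with the additional term $(1-\kappa)H/(1+\kappa)$.

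We now turn to tightness, for a class of algorithms larger than Problem 1 permits. In a *local algorithm*, agent $i$ may receive arbitrary messages from $\mathcal M_i$. It may evaluate $f$ on any subset of $\bigcup_{j\in\mathcal M_i\cup\{i\}}\mathcal V_j$. The agents may share randomness, and they know the network and the parameters. The algorithm is *efficient* if $T$ and the number of evaluations are capped by a polynomial in $|\mathcal V|$.

**Theorem 2 (Tightness).** *Fix $\kappa,\theta\in(0,1]$, a value $\sigma\in[0,\kappa]$ with $\sigma<1$, and $\epsilon>0$. For every efficient local algorithm there is an instance on which*

$$F\le\big(R(\kappa,\theta,\sigma)+\epsilon\big)f(O).$$

*Its objective is 2nd-order submodular with curvature at most $\kappa$, its redundancy is within $\epsilon$ of $\sigma$, and $\alpha_i=|\mathcal M_i|$ for all $i$. The instance can be chosen to have either one of these properties:*

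*(a) The network is undirected and captures a fraction $\theta$ of every joint action under $\nu_\theta$.*

*(b) The network captures a fraction $\theta$ of the algorithm's run under every law $\nu$.*

*For $\sigma=\kappa\theta$, a stronger statement holds:*

*(c) The algorithm need not be efficient, $f$ can be a weighted coverage function, and the network captures a fraction $\theta$ of every joint action under every law. In addition, $I^\star/f(O)$ is within $\epsilon$ of $\kappa\theta/(1-\kappa\theta)$, and $F\le(1-\kappa+\epsilon)(f(O)+I^\star)$.*

Thus (D) is optimal. So is (C), because $R(\kappa,\theta,0)=r_\theta$ and, when $\kappa\theta<1$, $R(\kappa,\theta,\kappa\theta)=(1-\kappa)/(1-\kappa\theta)$. Part (a) shows that an a priori promise does not help. Part (b) shows that measuring a run under another law does not help.

Part (c) shows that (8) is tight over the whole possible range $0\le I^\star/f(O)\le\kappa/(1-\kappa)$. It also shows that (A) is optimal for $\theta\le\kappa<1$. In all of these instances the reach relation is transitive, so relays would expose no further actions.

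**Remark 3 (Scope).** The guarantees concern expected time averages. The agents cannot in general measure $\theta$ locally, so (C) and (D) rely on prior knowledge of it. We do not claim that the factor $1-1/e$ in Corollary 1 is necessary, or that (A) is optimal for $\theta>\kappa$.

## V. Runtime Analysis

Let $\tau_f$ be the time for one evaluation of $f$, and let $\tau_c$ be the time to transmit one action.

**Proposition 3 (Computation and Communication).** *After evaluating its singletons once, agent $i$ makes $|\mathcal V_i|+1$ evaluations per phase under polling, and $O(|\mathcal V_i|+\alpha_i)$ under learning. Each step uses one communication round, and each message contains only the sender's action.*

Step 4 needs $f(S_i)$ and the values $f(S_i\cup\{a\})$. Learning needs two more evaluations for each copy of EXP3-IX. Only step 2 communicates.

**Theorem 3 (Decision Speed).** *For $K\ge2$ and $\epsilon\in(0,1]$, Opal with polling reaches $\mathrm{err}_T\le\epsilon$ in time*

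$$O\big((K\tau_f+d\tau_c)\,B^2n^2\ln K/\epsilon^2\big),$$

*ignoring arithmetic operations. Here $B=1$ in settings (A)–(C), and $B\le1/\theta$ in setting (D).*

Indeed, $\lceil B^2n^2\ln K/(2\epsilon^2)\rceil$ phases suffice, and $r_\theta\ge\kappa\theta c_\theta$ gives the bound on $B$. Since $f(O)\ge1$, Opal is efficient for fixed $\theta$ and fixed relative error.

For a common bandwidth $\alpha\le M$ and $B=1$, the error is $O(n\sqrt{M\ln K/(\alpha T)})$. The error in [1] is $\tilde O(\alpha n\sqrt{M/T})$. The cost of polling is that $f$ is evaluated on up to $|\mathcal M_i|+1$ actions. The learning rule keeps this number at $\alpha_i+1$, as in [1].

## VI. Conclusion

We improved all three cases of the main theorem of [1] and answered its question about tight bounds. The optimal guarantee is an explicit function of the curvature, the captured fraction of mutual information, and the redundancy of the optimum. One-hop messages that carry a single action suffice to attain it.

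**Future work.** It remains open whether one algorithm can attain $R(\kappa,\theta)$ for all $\theta$ simultaneously. The exact ratio for $\kappa<\theta$ when only the $\delta_1$ fraction is promised is also open.

## Appendix I. Proofs of Propositions 1 and 2 and Theorem 1

### A. Proof of Proposition 1

Let $g=f-(1-\kappa)w$. It is normalized and submodular, and it is non-decreasing by Definition 1. For $a\notin S$,

$$I(a;S)=g(a)-g(a\mid S),\qquad g(a)=\kappa f(a).$$

Let $A$ be the joint action at a uniformly random step of the run, and let $Z$ be an independent $\delta_s$-sample. Define $W=\mathbb E\,w(A)$ and $G(s)=\mathbb E\,g(A_Z)$. Then $G$ is a polynomial with $G(0)=0$. Differentiating in each agent's inclusion probability gives

$$G'(s)=\sum_i\mathbb E\,g(a_i\mid A_{Z\setminus\{i\}}).$$

This is nonnegative by monotonicity and non-increasing in $s$ by submodularity. Hence $G$ is non-decreasing and concave on $[0,1]$. Also,

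$$F=(1-\kappa)W+G(1),\qquad I^{\rm all}_\nu=\kappa W-\mathbb E_{s\sim\nu}G'(s). \tag{9}$$

**Overlap of the optimum.** For every joint action $A$ and every $Z\subseteq\mathcal N$,

$$\sum_i g(o_i\mid A_{Z\setminus\{i\}})\ge\sum_i g(o_i\mid A_Z)\ge g(O\cup A_Z)-g(A_Z)\ge g(O)-g(A_Z).$$

The first inequality also covers $o_i\in A_Z$, since then $g(o_i\mid A_Z)=0$. Because $\sum_i g(o_i)-g(O)=w(O)-f(O)=\sigma w(O)$, we obtain

$$\sum_i I(o_i;A_{Z\setminus\{i\}})\le\sigma w(O)+g(A_Z).$$

In the algorithm, $S_i\subseteq A_{Z_i\setminus\{i\}}$, and each $Z_i$ is a $\nu$-sample independent of the current joint action. Monotonicity of $I$ and linearity of expectation therefore give

$$\frac1T\sum_t\sum_i\mathbb E\,I(o_i;S_{i,t})\le\sigma w(O)+\mathbb E_\nu G. \tag{10}$$

**Regret.** The rewards lie in $[\min\{0,1-\lambda\kappa\},1]$, an interval of length $B$. Given the past, $a_i$ is independent of $S_i$. Hence $\mathbb E\,U_i(a_i)=\mathbb E\langle p_i,U_i\rangle$, where $p_i$ is the agent's current distribution.

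Apply Fact 1 over the $T/d$ phases with comparator $o_i$. Average over phases, sum over agents, and use (10). This yields

$$W-\lambda H\ge w(O)-\lambda\big(\sigma w(O)+\mathbb E_\nu G\big)-\mathrm{err}_T.$$

Since $w(O)=f(O)/(1-\sigma)$, this is

$$\frac{1-\lambda\sigma}{1-\sigma}f(O)+\lambda H\le W+\lambda\,\mathbb E_\nu G+\mathrm{err}_T. \tag{11}$$

**Part (i).** For $\lambda\le1$, (11) gives $f(O)+\lambda H\le W+G(1)+\mathrm{err}_T$. Multiply by $1-\kappa$ and use (9).

**Part (ii).** Integrating the derivative of $e^{(s-1)/\beta}G(s)$ gives, for every continuously differentiable $G$ with $G(0)=0$,

$$\mathbb E_{\nu_\beta}[G+\beta G']=G(1)/c_\beta. \tag{12}$$

In both cases of the proposition, $\mathbb E_\nu[G+\theta G']\le G(1)/c$. For $\nu_\beta$, this follows from (12), $\theta\le\beta$, and $G'\ge0$. For $\delta_1$, it follows from $G'(1)\le G(1)$.

Subtract $\lambda\theta I^{\rm all}_\nu$ from both sides of (11) and use (9):

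$$\frac{1-\lambda\sigma}{1-\sigma}f(O)+\lambda(H-\theta I^{\rm all}_\nu)\le(1-\lambda\kappa\theta)W+\frac\lambda c\,G(1)+\mathrm{err}_T.$$

Multiply by $\rho$. By (4), the right side becomes at most $(1-\kappa)W+G(1)+\mathrm{err}_T=F+\mathrm{err}_T$. ∎

### B. Proof of Proposition 2

The claims for polling follow from $J_i=\mathcal M_i$ and the monotonicity of $I$.

For learning, fix an agent with $\mathcal M_i\neq\emptyset$ and write $\alpha=\alpha_i$. Each $\Phi_t$ is normalized and non-decreasing. It is submodular because $f$ is 2nd-order submodular [1, Lemma 1].

The reward vector of copy $k$ is $j\mapsto\Phi_t(j\mid J_t^{k-1})\in[0,1]$. It does not depend on that copy's current draw, so Fact 2 applies to its regret $\mathrm{Reg}_k$. With a single arm, the regret is zero.

Fix a realization and any $J\subseteq\mathcal M_i$ with $|J|\le\alpha$. Put $\Delta_k=\sum_t[\Phi_t(J)-\Phi_t(J_t^k)]$. Then

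$$\Delta_{k-1}\le\sum_{j\in J}\sum_t\Phi_t(j\mid J_t^{k-1})\le\alpha\,(\Delta_{k-1}-\Delta_k+\mathrm{Reg}_k).$$

Thus $\Delta_k\le(1-1/\alpha)\Delta_{k-1}+(\mathrm{Reg}_k)_+$. Iterating gives

$$\sum_t\Phi_t(J_t^\alpha)\ge(1-1/e)\sum_t\Phi_t(J)-\sum_k(\mathrm{Reg}_k)_+.$$

Maximize over $J$, take expectations, sum over agents, and divide by $T$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Inequalities (7) and (8) follow from Propositions 1(i) and 2. For (A)–(D), the hypothesis gives $H\ge\theta I^{\rm all}_\nu$, so it suffices to check (4). We also use that $(1-\lambda\sigma)/(1-\sigma)\ge1$ when $\lambda\le1$.

**(A)** Let $\rho$ be the stated ratio, and apply (5) with $\theta'=\min\{\theta,\kappa\}$. We have $\rho\le1/(1+\kappa)\le1/(1+\theta')$. The condition $\rho(1-\kappa\theta')\le1-\kappa$ follows from the first term of the minimum when $\theta'=\theta$, and from the second when $\theta'=\kappa$.

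**(B)** Let $\rho$ be the stated ratio. The first condition in (4) is immediate. For the second, $\rho\lambda_1\le(1-\kappa/e)\lambda_1=c_1$. Since $(1-\kappa/e)(1-\lambda_1\kappa)=1-\kappa$, the ratio at $\theta=1$ is $1-\kappa/e$. This proves (6).

**(D)** For $\lambda=c_\theta/r_\theta$ and $\rho=r_\theta$, both conditions in (4) are equalities. The resulting ratio is

$$\frac{r_\theta-c_\theta\sigma}{1-\sigma}=\frac{1-\kappa+c_\theta(\kappa\theta-\sigma)}{1-\sigma}.$$

For $\lambda=0$, take $\rho=1-\kappa$. The ratio is then $(1-\kappa)/(1-\sigma)$.

**(C)** If $c_\theta\le r_\theta$, then $\lambda=c_\theta/r_\theta\le1$, and the previous case gives a ratio of at least $r_\theta$. Otherwise $\lambda=1$ and $c_\theta(1-\kappa\theta)>1-\kappa$. Then $\rho=(1-\kappa)/(1-\kappa\theta)$ satisfies (4).

For Corollary 1, use the learning bound of Proposition 2 in the same arguments. ∎

### D. Corollary 1 Dominates (2)

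We have $I^\star\le\kappa W$ and $(1-\kappa)W\le F\le f(O)$. Hence $\kappa f(O)\ge(1-\kappa)I^\star$. With $c=1-1/e$,

$$(1+\kappa-\kappa^2)\big(f(O)+cI^\star\big)\ge f(O)+\big[c+(1-\kappa)(1-\kappa+c\kappa)\big]I^\star.$$

The bracket is at least $c+(1-\kappa)/e$. By convexity of $(1-e^{-\kappa})/\kappa$ on $[0,1]$, this is at least $(1-e^{-\kappa})/\kappa$. Multiplying by $(1-\kappa)/(1+\kappa-\kappa^2)$ proves the claim. ∎

## Appendix II. Proof of Theorem 2

Let $\ell$ be a large integer, and set

$$K=\ell^3,\qquad m=\ell^4,\qquad L=\ell^5,\qquad p=1/m.$$

Asymptotic notation refers to $\ell\to\infty$. A quantity is *negligible* if it is $o(\ell^{-k})$ for every $k$. Every agent has $K$ actions, and the number of agents is polynomial in $\ell$.

### A. A 2nd-Order Submodular Function That Hides Its Optimum

For integers $0\le x\le m$ and $y,z\ge0$, define

$$\phi(x)=(1-p)^{\min\{x,K\}}\big(1-p(x-K)_+\big),\qquad\psi(z)=\big((1-z/L)_+\big)^2,$$

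$$h(x,y)=\frac{1-\phi(x)(1-p)^y\psi(x+y)}{D},\qquad D=1-(1-p)\psi(1),\qquad\bar h(z)=h(0,z).$$

**Lemma 1.**

1. *For disjoint sets $X,Y$ with $|X|=m$, the function $S\mapsto h(|S\cap X|,|S\cap Y|)$ is normalized, non-decreasing, submodular, and 2nd-order submodular. Also, $h(1,0)=h(0,1)=1$.*
2. *$h(x,y)=\bar h(x+y)$ if $x\le K$ or $x+y\ge L$.*
3. *$\bar h(z+1)-\bar h(z)\le(1-p)^z$. Hence $\bar h(z)\le m(1-(1-p)^z)$.*
4. *$h(m,0)=(1-o(1))\,m$.*

*Proof.* Call a function of $(x,y)$ *alternating* if, for $k=0,1,2,3$, each of its mixed forward differences of order $k$ is nonnegative after multiplication by $(-1)^k$. Products of alternating functions are alternating. This follows by iterating the rule $\Delta(uv)=(\Delta u)v^++u\,\Delta v$, where $v^+$ is the shift of $v$.

The factor $(1-p)^y$ is alternating. So is $\phi$, because $\phi\ge0$ and

$$\Delta\phi(x)=-p(1-p)^{\min\{x,K\}},\qquad\Delta^2\phi(x)=p^2(1-p)^x\,\mathbf 1(x<K),$$

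where the last expression is non-increasing. The factor $\psi(x+y)$ is alternating because $\psi\ge0$ and its derivative is nonpositive, non-decreasing, and concave. Therefore the first, second, and third differences of $h$ are nonnegative, nonpositive, and nonnegative, respectively. This proves item 1.

Item 2 is immediate from the definitions. For item 3,

$$D\big(\bar h(z+1)-\bar h(z)\big)=(1-p)^z\big[\psi(z)-\psi(z+1)+p\,\psi(z+1)\big].$$

The bracket is non-increasing and equals $D$ at $z=0$. Item 4 follows from $\phi(m)\le pK=1/\ell$ and $p\le D\le p+2/L$. ∎

Both constructions below contain *rows* of $m$ agents. Each agent in a row has one *good* action, chosen uniformly and independently. Its other actions are *bad*. Row $j$ contributes a term $h(x_j,y_j)$ to $f(S)$. Here $x_j$ counts the row's good actions in $S$, while $x_j+y_j$ includes all of the row's actions in $S$ and does not depend on which are good.

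Let $\bar f$ be obtained from $f$ by replacing each $h(x_j,y_j)$ with $\bar h(x_j+y_j)$.

**Lemma 2.** *Suppose that, on every set an agent may evaluate, $\bar f$ does not depend on which actions are good. Then, except with negligible probability, every joint action played by an efficient local algorithm has $x_j\le K$ in every row.*

*Proof.* Run the algorithm with oracle $\bar f$. This run is independent of the good actions. Condition on it and on all other random choices.

Consider a set containing fewer than $L$ actions of a given row. Its number of good actions from that row is a sum of independent indicators with mean at most $L/K=\ell^2$. This number reaches $K$ with probability at most $\ell^{2K}/K!\le(e/\ell)^K$.

Take a union bound over rows, evaluations, and steps. Except with negligible probability, every evaluated set has $x_j\le K$ or $x_j+y_j\ge L$ in each row, and every played joint action has $x_j\le K$. On this event, Lemma 1(2) shows that the run with oracle $f$ is identical. ∎

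### B. Proofs of Parts (a) and (c)

**Construction.** Arrange $n=m^2$ agents in an $m\times m$ grid. Each agent's reach set is the rest of its row. Number each agent's actions $1,\dots,K$, and give each action the *label* (column, number). For $S\subseteq\mathcal V$, let $x_j$ and $y_j$ count the good and bad actions of row $j$ in $S$. Let $\Lambda(S)$ count the distinct labels of the bad actions in $S$.

Fix a small $\xi>0$, and set

$$\omega=\mathbb E_{\nu_\theta}[1-e^{-s}],\qquad\gamma=\frac{(\kappa\theta-\sigma)_+}{\theta+(1-\theta)\omega},\qquad\zeta=(1-\xi)(\kappa-\sigma-\gamma).$$

We have $\gamma\le(\kappa-\sigma/\theta)_+\le\kappa-\sigma$, so $\zeta\ge0$. Applying (12) to $1-e^{-s}$ gives $\theta+(1-\theta)\omega=(1-1/e)/c_\theta$. Therefore

$$\gamma(1-1/e)=c_\theta(\kappa\theta-\sigma)_+. \tag{13}$$

Define

$$f(S)=(1-\sigma-\gamma-\zeta)|S|+\sum_j\big[\sigma\mathbf 1(x_j+y_j\ge1)+\gamma h(x_j,y_j)+\zeta x_j\big]+\zeta\Lambda(S).$$

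Each term is a nonnegative multiple of a coverage function or of the function in Lemma 1. Hence $f$ is non-decreasing, submodular, and 2nd-order submodular. All singletons have value 1, and the first term keeps every marginal gain at least $1-\kappa$.

**Value of the optimum.** Every joint action has value at most $n(1-\sigma)+m$. By Lemma 1(4), the good actions have value at least $n(1-\sigma-o(1))$. Thus $f(O)=n(1-\sigma+o(1))$. Since $w(O)=n$, the redundancy tends to $\sigma$.

**Value of the algorithm.** Labels within a row are distinct. So $x_j+\Lambda(S)=|S|$ for every set $S$ of actions of row $j$, and Lemma 2 applies. A joint action with all $x_j\le K$ has value at most

$$n(1-\kappa+\xi)+m+\gamma m\bar h(m)+2mK\le n\big(1-\kappa+\xi+\gamma(1-1/e)+o(1)\big).$$

All values are at most $n$, so the exceptional event contributes $o(n)$. By averaging, the same bound holds for $F$ under some fixed choice of good actions. By (13), $F\le(R(\kappa,\theta,\sigma)+\epsilon)f(O)$ for small $\xi$ and large $\ell$.

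**Captured fraction.** Mutual information is additive over the terms of $f$. The overlap from the row terms is captured in full, and only the overlap from $\Lambda$ is missed.

Fix any joint action, and consider a row with $y$ bad actions. Its agents miss at most $\zeta y$ in total.

Suppose agent $i$ has $k_i$ row-mates playing bad actions. If $z$ of them are kept in the sample, its overlap in $h$ is at least $1-(\bar h(z+1)-\bar h(z))\ge1-(1-p)^z$. Under $\delta_s$, its expected overlap in $h$ is therefore at least

$$1-(1-ps)^{k_i}\ge\frac{k_i}{m}\big(1-(1-ps)^m\big)\ge\frac{k_i}{m}(1-e^{-s}),$$

where the first inequality is concavity in $k_i$. Since $\sum_ik_i=(m-1)y$, the row captures at least

$$\sigma m\big(1-(1-s)^{m-1}\big)+\gamma(1-p)\,y\,(1-e^{-s}).$$

For large $\ell$, the mean of this quantity under $\nu_\theta$ is at least $(1-\xi)(\sigma+\gamma\omega)y$, for all $y\le m$. The definition of $\gamma$ gives

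$$(1-\theta)(\sigma+\gamma\omega)\ge\theta(\kappa-\sigma-\gamma).$$

Hence $(1-\theta)\cdot\text{captured}\ge\theta\cdot\text{missed}$ in every row. Summing over rows proves (a).

**Part (c).** For $\sigma=\kappa\theta$, take $\xi=0$. Then $\gamma=0$, $\zeta=\kappa(1-\theta)$, and $f$ is a weighted coverage function. Every permitted evaluation is independent of the good actions. So each agent plays its good action with probability $1/K$, however many evaluations are made. For some fixed instance,

$$F\le n(1-\kappa)+m+n/K+mK=n(1-\kappa+o(1)).$$

Let $\pi=1-(1-s)^{m-1}$. Under $\delta_s$ and in every joint action, each agent captures exactly $\kappa\theta\pi$. It misses at most $\kappa(1-\theta)\pi$, because labels are shared only within a column. Thus the network captures a fraction $\theta$ under every law.

Finally, $I^\star=\kappa\theta n$ and $f(O)=n(1-\kappa\theta)+\kappa\theta m$. So $f(O)+I^\star\ge n$, and the remaining claims follow. ∎

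### C. Proof of Part (b)

If $\sigma>\kappa\theta$, increase $\theta$ to $\sigma/\kappa$. This leaves $R(\kappa,\theta,\sigma)$ unchanged and strengthens the claim. We may therefore assume that $u=\sigma/\theta$ is at most $\kappa$.

**Construction.** Let $\mu=m(1-\theta)/\theta$. There are $K-1$ rows, together with $b=\lfloor(1-2/\ell)K\mu\rfloor$ *outside* agents. A row agent has its row-mates and all outside agents in its reach set. Outside agents have empty reach sets. With $n=(K-1)m+b$, we have $(K-1)m/n\to\theta$.

Each outside agent has one action assigned to each row and one *private* action. These assignments are independent uniform bijections. For $S\subseteq\mathcal V$, let:

- $x_j$ count the good actions of row $j$ in $S$;
- $y_j$ count the bad actions of row $j$ and the outside actions assigned to row $j$ in $S$;
- $v$ count the private actions in $S$.

Define

$$f(S)=(1-\kappa)|S|+\kappa v+\sum_j\big[u\,\mathbf 1(x_j+y_j\ge1)+(\kappa-u)h(x_j,y_j)\big].$$

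As before, $f$ has the required structural properties, and all singletons have value 1.

**Value of the optimum.** Every joint action has value at most $n-u(K-1)(m-1)$. The good and private actions attain this value up to $o(n)$. Thus $f(O)=n(1-\sigma+o(1))$, and the redundancy tends to $\sigma$.

**Typical joint actions.** Call a joint action *typical* if:

- $x_j\le K$ in every row;
- at most $(1-1/\ell)\mu$ of its outside actions are assigned to any one row;
- at most $(1-1/\ell)\mu$ of its actions are private.

Lemma 2 applies and gives the first condition at all steps, except with negligible probability.

An outside agent receives nothing, and $f(S)=|S|$ on all subsets of its own actions. The outside agents' choices are thus jointly independent of the assignments. At each step, every count in the last two conditions is $\mathrm{Bin}(b,1/K)$, with mean at most $(1-2/\ell)\mu$. For $\theta<1$, Bernstein's inequality bounds each failure probability by $\exp(-\mu/(2\ell^2))$, which is negligible. For $\theta=1$, there are no outside agents.

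By a union bound and averaging, we can fix an instance on which all played joint actions are typical with probability at least $1-q$, where $q$ is negligible.

**Value of the algorithm.** A typical joint action has $x_j+y_j\le m+\mu=m/\theta$. By Lemma 1(2) and 1(3), its value is at most

$$(1-\kappa)n+\mu+K+(\kappa-u)(K-1)m\big(1-(1-p)^{m/\theta}\big)=n\big(1-\kappa+c_\theta(\kappa\theta-\sigma)+o(1)\big).$$

Atypical joint actions add at most $qn$ to $F$. This gives the claimed ratio.

**Captured fraction.** If $\theta=1$, no overlap is missed. So let $\theta<1$, and fix $s\in[0,1]$ and a typical joint action $A$.

On subsets of $A$, the term of row $j$ depends only on $x_j+y_j$. Hence all actions of $A$ that belong or are assigned to row $j$ have the same expected overlap $\iota_j$ with the rest of a $\delta_s$-sample. Considering a single row-mate and using Lemma 1(3) gives $\iota_j\ge s\big(u+(\kappa-u)p\big)\ge\kappa s/m$.

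The $m$ row agents capture this overlap in full, and the outside agents capture none of it. Private actions have no overlap. Therefore

$$I^{\rm net}_{\delta_s}(A)-\theta I^{\rm all}_{\delta_s}(A)\ge\big[(1-\theta)m-\theta(1-1/\ell)\mu\big]\sum_j\iota_j\ge\frac{(1-\theta)\kappa s}{\ell}.$$

For an arbitrary joint action, $I^{\rm all}_{\delta_s}(A)\le n^2s$. This is because each overlap is at most 1 and the sample is nonempty with probability at most $ns$. Over the run, then,

$$I^{\rm net}_{\delta_s}-\theta I^{\rm all}_{\delta_s}\ge s\Big[(1-q)\frac{(1-\theta)\kappa}{\ell}-qn^2\Big].$$

The bracket does not depend on $s$ and is positive for large $\ell$. Integrating over $s\sim\nu$ proves (b) for every law $\nu$. ∎
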